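# A Sharp Size Threshold for Fixed-Point Causal Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Scetbon et al. (2024) learn Structural Causal Models (SCMs) on causally ordered variables with an attention architecture, FiP, and leave its approximation power open. We determine when it is universal. Take $L$ layers, embedding dimension $D\ge3$, attention width $W\ge D-2$, exact layer normalization, and MLPs of unrestricted width. Then FiP approximates in mean square every additive noise model with square-integrable mechanisms on $d$ nodes if and only if $d\le L(D-2)+1$. We also show that narrow networks learn almost nothing about an explicit quadratic model with Gaussian noise and in-degree $d-1$. With $h$ heads and $L^5hW=o(d/\log^2d)$, every network explains a vanishing fraction of the variance of its mechanism. For fixed depth and number of heads, this bound on the width is optimal up to a factor $\log^2d$. Both lower bounds allow unbounded weights, exact real arithmetic, and arbitrary Borel maps in place of the MLPs.

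## 1. Introduction

Once a topological ordering (TO) is known, learning an additive noise model (ANM) is a regression problem. Scetbon et al. (2024) build a causal generative model on this observation. They prove that minimizing the mean squared error over all strictly triangular maps recovers the SCM, and they parameterize such maps with a transformer. Their guarantee transfers to the trained model only if this parameterization is rich enough. They point to the universality theorem of Yun et al. (2020), and leave open whether it extends to their architecture.

FiP differs from a standard transformer in a way that matters here. To keep its Jacobian strictly triangular, it updates only the queries. The keys and values of every layer are computed from the same affine embeddings of the observations. Each node therefore learns about its predecessors through a few weighted sums.

Counting these sums does not yield a lower bound. One real number can store arbitrarily many quantized variables, and $L^p$ universality proofs rely on exactly this packing. Moreover, each layer chooses its query after seeing every digit of the earlier answers. The difficulty is to prove that neither precision nor adaptivity rescues the architecture.

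**Our Contributions.**

- In section 3, we prove that FiP is universal for ANMs on $d$ nodes exactly when $L(D-2)\ge d-1$. This assumes $D\ge3$, $W\ge D-2$, exact layer normalization and unrestricted MLP width.
- In section 4.1, we bound what exact, adaptive attention reveals about $n$ independent uniform inputs. If $L^5hW=o(n/\log^2n)$, changing $o(n)$ inputs on average produces a uniform sample independent of everything the node has read.
- In section 4.2, we deduce that such networks explain a vanishing share of the variance of a sum of pairwise products of Gaussian causes. Under random interventions on these causes, their counterfactuals are asymptotically no better than predicting no effect.

### 1.1 Related Work

**Universality.** Yun et al. (2020) prove $L^p$ universality of transformers by quantizing the tokens and encoding the whole sequence in a scalar. Furuya et al. (2026) treat causal transformers across context lengths, with width or depth depending on the accuracy. We fix both the depth and the embedding dimension. Our positive result borrows the quantization idea of Yun et al.

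**Lower Bounds for Attention.** Communication arguments bound the product of width and numerical precision (Sanford et al., 2023; Chen et al., 2024), and so say nothing about exact arithmetic. Kozachinskiy (2024) allows infinite precision, for one layer and an MLP of limited size. Amsel et al. (2024) obtain mean-square bounds with unrestricted weights, for one attention layer without an MLP. For a single sum-pooling step, Wagstaff et al. (2022) find the latent dimension needed for *uniform* approximation, and Zweig & Bruna (2022) give mean-square bounds for complex-analytic networks. We know of no earlier bound for attention that simultaneously allows several layers, unbounded weights, arbitrary processing between layers and average error. Ours use the fact that the tokens supplying keys and values are never updated.

**Adaptive Real Measurements.** Abelson (1980) bounds the number of smooth real messages needed for exact computation. Approximation behaves differently: $O(\log n)$ adaptive continuous measurements recover a vector of $\mathbb R^n$ to any accuracy (Krieg et al., 2024). Proposition 3.2 shows that $n$ are needed when the measurements come from a fixed definable family.

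## 2. The Fixed-Point Architecture

This section recalls the model and states the problem.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_{<i}=(x_1,\dots,x_{i-1})$. The total variation distance is $\mathrm{TV}$. For two laws on $\mathbb R^n$, $\mathrm{Ham}(\nu,\mu)$ is the least expected number of differing coordinates over all their couplings.

**Additive Noise Models.** We label the nodes along the given TO, so that
$$X_i=f_i(X_{<i})+N_i,\qquad i\in[d].$$
The noises are independent and centered, and $N_i$ and $f_i(X_{<i})$ are square-integrable.

**Architecture.** Variable $j$ is embedded as $e_j=x_j\theta_j+\pi_j\in\mathbb R^D$. Node $i$ starts from $z_i^0=\pi_i$, and layer $\ell\in[L]$ computes
$$
y_i^\ell=z_i^{\ell-1}+\sum_{a=1}^hO_{\ell a}\frac{\sum_{j<i}\omega_{aj}V_{\ell a}e_j}{\max\big(1,\sum_{j<i}\omega_{aj}\big)},\qquad 
\omega_{aj}=\exp\langle Q_{\ell a}z_i^{\ell-1},K_{\ell a}e_j\rangle, \tag{1}
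$$
$$z_i^\ell=\mathrm{LN}\circ(I+\mathrm{MLP}_\ell)\circ\mathrm{LN}(y_i^\ell).$$
The matrices $Q_{\ell a},K_{\ell a},V_{\ell a},O_{\ell a}^T$ have size $d_{\rm head}\times D$, and $W=h\,d_{\rm head}$ is the *attention width*. Each MLP has one hidden ReLU layer, whose width we leave free.

Exact layer normalization subtracts the mean of the coordinates and rescales to norm $\sqrt D$, sending constant vectors to $0$. It may be followed by a learned gain and bias. The output is $g_i(x)=\langle w_i,z_i^L\rangle$, and the model $\mathcal T_{\rm ANM}$ of Scetbon et al. adds the noise to $g(x)$.

**Approximation Problem.** The excess population training loss of $g$ is $\mathbb E\|f(X)-g(X)\|^2$. Fix $(L,D,h,d_{\rm head})$. We call FiP *universal on $d$ nodes* if the infimum of this loss is zero for every ANM on $d$ nodes. When does this hold, and how large is the loss when it fails?

## 3. Universality of FiP

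The first question has an exact answer.

**Theorem 3.1.** *Let $D\ge3$ and $W\ge D-2$. With exact layer normalization and unrestricted MLP width, FiP is universal on $d$ nodes if and only if*
$$L(D-2)\ge d-1 .$$
*Otherwise, some ANM with smooth bounded mechanisms has excess loss bounded away from zero. This remains so for any fixed $h$ and $d_{\rm head}$, and with arbitrary Borel maps in place of the MLPs.*

The experiments of Scetbon et al. use $L=2$, $D=128$ and $W=256$. With free MLP width, this size is universal on 253 nodes and not on 254.

Necessity follows from a general fact. Call a family of functions *definable* if a single first-order formula in $+,\times,<,\exp$ describes their graphs, with finitely many real parameters indexing the family.

**Proposition 3.2.** *Let $\mathcal M$ be a definable family of real functions on $[0,1]^n$, let $m<n$, and let $\varepsilon>0$. There is $\delta>0$ with the following property. If $X$ is uniform on $[0,1]^n$ and a Borel rule computes $\hat X$ from $m$ adaptively chosen measurements in $\mathcal M$, then $\mathbb P(\|\hat X-X\|_\infty\le\delta)\le\varepsilon$.*

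*Remark 3.3.* With a stabilizing constant in the layer normalization, the same proof gives the necessary condition $L(D-1)\ge d-1$.

*Remark 3.4.* The obstruction comes from the affine embeddings. With arbitrary continuous embeddings of each variable, one layer with $D=3$ is universal for every $d$. See the end of Appendix A.2.

## 4. Approximation Below the Threshold

The mechanism that witnesses Theorem 3.1 depends on the network size and may oscillate very fast. We now obtain nearly total failure on a quadratic mechanism.

### 4.1 What Attention Reveals

For a finite set $\Lambda\subset\mathbb R$, let $\mathcal E(\Lambda)$ be the span of the functions $e^{\lambda t}$ and $te^{\lambda t}$, $\lambda\in\Lambda$.

**Definition 4.1 (Attention Protocol).** An $(L,r,h)$-protocol on $x\in\mathbb R^n$ has $L$ rounds. In round $\ell$ it chooses, as a Borel function of the earlier answers, sets $\Lambda_{\ell j}$ of at most $h$ reals and curves $\Phi_{\ell j}:\mathbb R\to\mathbb R^r$ with coordinates in $\mathcal E(\Lambda_{\ell j})$. It then receives the exact value of
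$$Y_\ell=\sum_{j=1}^n\Phi_{\ell j}(x_j).$$
Its transcript is $Y=(Y_1,\dots,Y_L)$.

Every sum over $j$ in (1) has this form. Hence the output of a node is a function of the transcript of an $(L,W+h,h)$-protocol, whatever the embedding dimension, the normalization and the MLPs.

**Theorem 4.2.** *Let $n\ge3$, let $X$ be uniform on $[0,1]^n$, and let $Y$ be the transcript of an $(L,r,h)$-protocol. For an absolute constant $C$,*
$$\mathbb E\,\mathrm{Ham}\big(\mathrm{Law}(X\mid Y),\mathrm{Law}(X)\big)\le Cn\sqrt{\frac{L^5hr\log^2n}{n}} .$$

The proof sets aside a small random pool of inputs in each round. For most other inputs, a small displacement can be compensated by moving the pool. The pool therefore hides the low-order digits of the remaining sum, which acts as a message of finite length.

*Remark 4.3.* The form of the curves is essential, since the single sum $\sum_j2^j\mathbf 1\{x_j>1/2\}$ reveals one bit of every input. Lemma A.1 limits how well exponential polynomials can imitate such steps.

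### 4.2 A Quadratic Model That Narrow Networks Cannot Fit

Let $d=2s+1\ge5$, and consider the ANM with standard Gaussian noises
$$X_j=N_j\quad(j<d),\qquad X_d=\frac1{\sqrt s}\sum_{j=1}^sX_jX_{s+j}+N_d. \tag{2}$$
Its mechanism $f_d$ has variance one.

**Theorem 4.4.** *Put $\alpha=L^5hW\log^2d/d$. In model (2), every FiP network satisfies*
$$\mathbb E\big(f_d(X)-g_d(X)\big)^2\ \ge\ \mathrm{Var}\big(f_d(X)-g_d(X)\big)\ \ge\ 1-C\alpha^{1/4},$$
*for an absolute constant $C$. This holds for every $D$, for all real weights, and with arbitrary Borel maps in place of the MLPs and normalizations.*

Fix $L$ and $h$. Explaining one percent of the variance requires $W=\Omega(d/\log^2d)$. By Theorem 3.1, $W,D=O(d)$ already suffice to approximate every ANM.

The bound carries over to counterfactuals. Given a factual sample $X$ and the intervention $\mathrm{do}(X_{<d}=x')$, FiP predicts $X_d-g_d(X)+g_d(x')$ for the last node.

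**Corollary 4.5.** *In model (2), draw $x'$ from $\mathcal N(0,I_{d-1})$ independently of $X$. The counterfactual prediction of every FiP network has mean squared error at least $2-2C\alpha^{1/4}$. Predicting that $X_d$ does not change has error $2$.*

## 5. Conclusion

At fixed depth and embedding dimension, FiP is universal only up to an explicit number of nodes. Far beyond that number, at fixed attention width, it misses almost all of a sum of pairwise interactions, even with the true TO and unlimited data. Nonlinear embeddings of the individual variables remove this obstruction and keep the Jacobian triangular.

Our examples have large in-degree, so they do not conflict with the experiments of Scetbon et al. We do not claim that the powers of $L$ and $h$ in Theorem 4.4 are optimal.

## A. Appendix: Proofs

Throughout, a *line* is parallel to a coordinate axis, and points count as intervals.

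### A.1 Proof of Proposition 3.2

The real exponential field is o-minimal (Wilkie, 1996). We use two consequences for a definable family of functions (van den Dries, 1998).

- Each member is $C^1$ on an open set of full measure, and these sets form a definable family.
- Each line splits into a uniformly bounded number of intervals on which the member is continuous and monotone.

We argue by induction on $m$, for all $n>m$ and all families at once. For $m=0$ the success probability is at most $(2\delta)^n$. Now let $\phi\in\mathcal M$ be the first measurement. The constants $C$ in this proof depend only on $\mathcal M$.

**Partition.** Split the open set on which $\phi$ is $C^1$ into at most $C$ uniformly definable pieces. Each piece $E$ receives a pivot $k$ and a map $G$.

- On the piece $\{\nabla\phi=0\}$, take $k=1$ and $G=(\phi,x_1)$.
- Split the rest according to the first index $k$ maximizing $|\partial_k\phi|$. Split again according to which component of that set contains $x$ along its line in direction $k$, counting from the left. Take $G=(\phi,0)$.

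On each piece, $x\mapsto(G(x),x_{-k})$ is injective. Also $\partial_jG=a_j\partial_kG$ for $j\ne k$, where $a_j$ is uniformly definable and $|a_j|\le1$. Let $\psi(y,w)$ be the inverse map, extended by $0$. Let $\rho$ be the image of Lebesgue measure on $E$ in the coordinates $(y,w)$.

**Smoothness in $w$.** For a compactly supported $C^1$ function $\varphi(y,w)$, we have on $E$
$$(\partial_{w_j}\varphi)(G(x),x_{-k})=(\partial_j-a_j\partial_k)\big[\varphi(G(x),x_{-k})\big].$$
Both terms are integrable, because $\varphi$ has compact support and $\phi$ has boundedly many monotone pieces on each line. The functions $\mathbf 1_E$ and $a_j\mathbf 1_E$ have variation at most $C$ on every line. Integrating by parts along lines gives
$$\Big|\int\partial_{w_j}\varphi\,d\rho\Big|\le C\|\varphi\|_\infty .$$
Thus convolving $\rho$ in $w$ with the uniform law on $[0,c]^{n-1}$ changes it by at most $Cc$ in total variation. Choose $c$ so that these changes sum to at most $\varepsilon/2$ over all pieces.

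**Induction.** The convolved measure is a mixture of laws under which $y$ is fixed and $w=w_0+cv$, with $v$ uniform on $[0,1]^{n-1}$. Fixing $y$ fixes the first answer. The rest of the rule, run on $\psi(y,w_0+cv)$, makes $m-1$ measurements of $v$. They lie in one definable family, with $y$, $w_0$ and the parameters of $\phi$ as additional parameters. Success locates $v$ within $\delta/c$. By induction, this has probability at most $\varepsilon/2$ for a suitable $\delta$ independent of the rule. ∎

### A.2 Proof of Theorem 3.1

**Necessity.** Let $n=d-1>L(D-2)$, and let $X_1,\dots,X_n$ be independent roots, uniform on $[0,1]$.

The normalization of $y_d^\ell$ lies in the union of a $(D-2)$-sphere and a point. This set injects definably into $\mathbb R^{D-2}$. Treat $z_d^{\ell-1}$, the embeddings and the attention matrices as parameters. Each layer then makes $D-2$ measurements from one definable family, and their values determine $z_d^\ell$. So $g_d$ is computed from fewer than $n$ adaptive measurements.

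Take $\delta$ from Proposition 3.2 with $\varepsilon=1/4$. Choose finitely many disjoint closed cubes of side at most $\delta$ covering three quarters of $[0,1]^n$. Let $f_d$ be smooth, bounded, and equal to a different integer on each cube. If $X_{<d}$ lies in a cube and $|g_d-f_d|<1/2$, then rounding $g_d$ locates $X_{<d}$ within $\delta$. Hence $\mathbb P(|g_d-f_d|\ge1/2)\ge1/2$, and the excess loss is at least $1/8$.

**Sufficiency.** By density, we may take the $f_i$ continuous with compact support. Fix $\Gamma>\max_i\|f_i\|_\infty$ and $\varepsilon>0$. Choose a finite union $S$ of disjoint compact intervals such that $\mathbb P(X\notin S^d)\le\varepsilon$ and each $f_i$ varies by at most $\varepsilon$ on each product of these intervals. We call such products *cells*.

Put $k=D-2$. Take an orthonormal basis $b_*,b_0,b_1,\dots,b_k$ of $\mathbb R^D$, with $b_*$ proportional to the all-ones vector. Let $\Pi$ project onto the span of $b_1,\dots,b_k$. We use unit gains and zero biases. On $\{\langle y,b_0\rangle>0\}$, the vectors $\mathrm{LN}(y)$ and $\Pi y/\langle y,b_0\rangle$ determine each other continuously.

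Assign $j<d$ to block $\ell(j)=\lceil j/k\rceil\le L$, and set $\ell(d)=L$. Fix angles $0<\phi_1<\dots<\phi_L<\pi/2$, and define
$$\theta_j=b_{1+(j\bmod k)},\qquad \pi_j=\cos\phi_{\ell(j)}\,(b_0+jb_1)+\sin\phi_{\ell(j)}\,b_* .$$
In layer $\ell$, give every head the logit
$$T\langle z,b_0\rangle\,\langle\cos\phi_\ell\,b_0+\sin\phi_\ell\,b_*,\,e_j\rangle=T\langle z,b_0\rangle\cos(\phi_\ell-\phi_{\ell(j)}).$$
Since $W\ge k$, we can arrange that $\sum_aO_{\ell a}V_{\ell a}=\kappa\Pi$. The positive numbers $\kappa$ and $T$ will depend on the layer.

First allow arbitrary continuous maps in place of $I+\mathrm{MLP}_\ell$. We ensure inductively that, on $S^d$, the vector $z_i^\ell$ is a *code* for $i$ and for the intervals containing the $x_j$ with $j<i$ and $j\le\ell k$. Here codes are finitely many vectors with positive $b_0$-component and distinct normalizations. The vectors $\pi_i$ serve for $\ell=0$.

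The logits are positive, so (1) is an ordinary softmax for $i>1$. As $T\to\infty$, it becomes uniform on the set $J$ of predecessors of $i$ in block $\min(\ell,\ell(i-1))$. With $z=z_i^{\ell-1}$, the limit of $\Pi y_i^\ell/\langle y_i^\ell,b_0\rangle$ is
$$\frac{\Pi z}{\langle z,b_0\rangle}+\frac{\kappa}{|J|\,\langle z,b_0\rangle}\sum_{j\in J}(x_j\theta_j+\Pi\pi_j),$$
where the second term is absent for $i=1$.

For small $\kappa$ this vector determines $z$. It then determines $x_J$, because the $\theta_j$ in one block are linearly independent. So distinct pairs (code, cell of $x_J$) give disjoint compact sets of values of $\mathrm{LN}(y_i^\ell)$. By uniform convergence, the same holds for a large finite $T$. A continuous map sends these sets to the new codes.

In the last layer, send each set instead to a normalized vector whose $b_1$-component is $f_i(\xi)/\Gamma$, with $\xi$ in the corresponding cell. Take $w_i=\Gamma b_1$.

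Finally, approximate the continuous maps uniformly on the sphere by maps $I+\mathrm{MLP}_\ell$. All operations are continuous near the compact set of trajectories starting in $S^d$, so we obtain $|g_i-f_i|\le2\varepsilon$ there. Everywhere, $|g_i|\le\Gamma\sqrt D$. The loss therefore tends to zero with $\varepsilon$. ∎

For Remark 3.4, number the intervals of $S$ from $0$ to $p-1$. Replace $x_j\theta_j$ by a continuous function equal to $ap^jb_1$ on the $a$-th interval, and put all variables in one block. The single average then determines the cell of $x_{<i}$.

### A.3 Proof of Theorem 4.2

Put $\alpha_0=L^5hr\log^2n/n$. We may assume $\alpha_0\le1$. Then $m=Lr$ and $q=2Lh$ are at most $2n$. All constants in this section are absolute.

A *curve* is a map $\Phi:\mathbb R\to\mathbb R^m$ with coordinates in some $\mathcal E(\Lambda)$, where $|\Lambda|\le q/2$. Its derivative $\dot\Phi$ is again a curve. By Rolle's theorem, a nonzero function $\sum_iP_i(t)e^{\lambda_it}$ has fewer than $\sum_i(1+\deg P_i)$ real zeros. Consequently:

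**(Z)** A polynomial of degree at most two in the coordinates of a curve either vanishes identically or has fewer than $3q^2$ zeros.

We need three lemmas. The first is a Remez-type inequality that does not depend on the size of the exponents. Borwein & Erdélyi (2000) prove inequalities of this kind, and we give a direct proof of the version we use.

**Lemma A.1.** *Let $\|\cdot\|$ be a norm on a subspace of $\mathbb R^m$, extended by $+\infty$. Suppose that a curve $\Psi$ satisfies $\|\Psi\|\le1$ on an interval $I$ outside a set of measure $\eta$. Then $\|\Psi(t)\|\le q$ at every $t\in I$ whose distance $\rho$ to the endpoints exceeds $\eta q(1+\log q)$.*

*Proof.* For $a>0$, expand $\prod_{\lambda\in\Lambda}(\zeta-e^{\lambda a})^2=\sum_{i\le q}c_i\zeta^i$. Then $\sum_ic_i\Psi(u+ia)=0$ for all $u$. Solving for the term with the largest $|c_i|$ gives
$$\|\Psi(t)\|\le q\max_{0<|i|\le q}\|\Psi(t+ia)\|.$$
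Draw $a$ uniformly from $(0,\rho/q)$. For each $i\in[q]$, the probability that $t+ia$ or $t-ia$ is exceptional is at most $\eta q/(i\rho)$. These probabilities sum to less than one. ∎

Given curves $(\Phi_k)_{k\in M}$ and a point $x_M$, let $J$ be the matrix with columns $\dot\Phi_k(x_k)$. We say that $x_M$ *covers* $b\in\mathbb R^m$ if $bb^T\preceq JJ^T$. Equivalently, $b=Jv$ for some $\|v\|_2\le1$.

Covering holds exactly when the $m$ elementary symmetric functions of the eigenvalues of $JJ^T-bb^T$ are nonnegative. Each of these has degree at most two in $b$, and in any one column of $J$. So (Z) applies to this condition.

For a subset $E$ of a box, let $\mathrm{cyl}_kE$ be the union of the segments of the box in direction $k$ that meet $E$.

**Lemma A.2.** *Let $\mu_M$ be uniform on a box with sides at least $1/2$. Let $E$ be a Borel subset that meets every line in at most $p$ intervals, and suppose that every point of $E$ covers $b$. Let $\sigma$ be the image of $\mu_M|_E$ under $U_M(x)=\sum_{k\in M}\Phi_k(x_k)$. Then translating $\sigma$ by $\delta b$ changes it, in total variation norm, by at most*
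$$|\delta|\,(4p+12q^2)\sum_{k\in M}\mu_M(\mathrm{cyl}_kE).$$

*Proof.* For $\lambda>0$, put $v=J^T(JJ^T+\lambda I)^{-1}b$. On $E$ we have $\|v\|_2\le1$ and $\|Jv-b\|_2\le\sqrt\lambda$.

On a line in direction $k$, the Sherman–Morrison formula gives
$$v_k=\frac{c^TPb}{1+c^TPc},$$
where $c=\dot\Phi_k(x_k)$ and $P$ is a constant positive definite matrix. By (Z), $v_k$ is constant or takes each value fewer than $3q^2$ times. Its variation over the intervals of $E$ on this line is therefore at most $6q^2$.

Let $\varphi$ be $C^1$ with compact support and $|\varphi|\le1$. We have $\nabla\varphi(U_M)\cdot Jv=\sum_kv_k\,\partial_k(\varphi\circ U_M)$. Integrate the $k$-th term by parts in direction $k$. Each line meeting $E$ contributes at most $2p+6q^2$, and the density along it is at most $2$. Letting $\lambda\to0$ gives
$$\Big|\int\partial_b\varphi\,d\sigma\Big|\le(4p+12q^2)\sum_k\mu_M(\mathrm{cyl}_kE).$$
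Integrating this bound over the translation proves the claim. ∎

**States.** A *state* consists of a set $R\subset[n]$, a box $I=\prod_{j\in R}I_j\subset[0,1]^R$ with sides at least $1/2$, and sets $A^\circ\subset A\subset I$, with $A$ of positive volume. Let $\mu$ and $\nu$ be the uniform laws on $I$ and $A$. Define
$$K=\log\frac1{\mu(A)},\qquad \gamma=\nu(A\setminus A^\circ),\qquad \Delta=n-|R|+2\sum_{j\in R}(1-|I_j|).$$

The state is *adapted* to curves $(\Phi_j)$ if $A$ and $A^\circ$ are each cut out of $I$ by at most $2m$ affine inequalities in $U=\sum_{j\in R}\Phi_j(x_j)$. It is *$\theta$-thick* if every line meeting $A^\circ$ meets $A$ in length at least $\theta$.

The next lemma handles one round. Primes refer to the new state, and $U'=\sum_{j\in R'}\Phi_j(X_j)$.

**Lemma A.3.** *Let $\beta,\theta\in(0,1]$, take an adapted $\theta$-thick state, and let $X\sim\nu$. From $X$, $I$, the curves and independent randomness, one can compute a variable $Z$ that specifies:*

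- *a pool $M\subset R$;*
- *an adapted $\theta n^{-C}$-thick state on a set $R'\subset R\setminus M$;*
- *the values $X_j$ for $j\in R\setminus(M\cup R')$.*

*Moreover:*

1. $\mathbb E\Delta'\le\Delta+\beta n+Cq\log n\,(K+m/\beta)$.
2. $\mathbb EK'\le K+Cm\log(n/\theta)$.
3. *$X_M$ and $X_{R'}$ are independent given $(Z,U,U')$.*
4. $\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(X_{R'}\mid Z,U),\nu'\big)\le\gamma+n^{-2}$ *and* $\mathbb E\gamma'\le\gamma+2n^{-2}$.

*Proof.* Write $\mathbb E_\mu$ for the same construction run on $X\sim\mu$. Since $\nu\le e^K\mu$, Jensen's inequality gives
$$\mathbb E\,\Xi\le K+\log\mathbb E_\mu e^{\Xi}. \tag{3}$$

**Step 1: the pool.** Put each $j\in R$ in $M$ independently with probability $\beta$. Let $Q$ count the $j\in R\setminus M$ for which $X_M$ does not cover $\dot\Phi_j(X_j)$.

We bound $Q$ by the sampling argument of Cohen et al. (2015). Fix $X$, and put $c_j=\dot\Phi_j(X_j)$. For $j\in M$, the point $X_{M\setminus j}$ fails to cover $c_j$ exactly when $c_j^T(JJ^T)^+c_j>1/2$. These leverages sum to at most $m$, so at most $2m$ members of $M$ fail. The event that $X_{M\setminus j}$ fails to cover $c_j$ is independent of $\{j\in M\}$. Hence $\mathbb EQ\le2m/\beta$.

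For $j\in R\setminus M$, let $\eta_j$ be the measure of the $t\in I_j$ for which $X_M$ does not cover $\dot\Phi_j(t)$. Under $\mu$, given $(M,X_M)$, the count $Q$ is a sum of independent indicators with means at least $\eta_j$. So $\mathbb E_\mu\exp(\frac12\sum_j\eta_j-Q)\le1$, and (3) yields
$$\mathbb E\sum_j\eta_j\le2K+4m/\beta. \tag{4}$$

**Step 2: a frame.** Consider the vectors $\dot\Phi_j(t)$ with $j\in R\setminus M$ and $t\in I_j\cap n^{-c}\mathbb Z$, for a large constant $c$. Among those covered by $X_M$, choose a basis $B$ of their span with maximal volume, breaking ties by a fixed rule. This is a barycentric spanner (Awerbuch & Kleinberg, 2008).

Let $\|\cdot\|_B$ be the maximum norm of the coordinates in $B$, infinite outside the span. By Cramer's rule, every covered grid vector has norm at most one.

Write $B=F(X_M)$. There are $n^{O(1)}$ grid vectors. So by (Z), every line splits into $n^{O(1)}$ intervals on which $F$ is constant.

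Again by (Z), the $t\in I_j$ for which $\dot\Phi_j(t)$ is covered and $\|\dot\Phi_j(t)\|_B>1$ form $O(mq^2)$ intervals. None contains a grid point. For $c$ large, it follows that
$$\eta_j^B:=\big|\{t\in I_j:\|\dot\Phi_j(t)\|_B>1\}\big|\le\eta_j+1/n.$$

**Step 3: the new box.** Remove length $\eta_j^Bq(1+\log q)$ from each end of $I_j$, leaving a possibly empty open interval $I_j'$. It depends on $X$ only through $B$. By Lemma A.1,
$$\|\dot\Phi_j(t)\|_B\le q\qquad(t\in I_j'). \tag{5}$$
Define
$$R'=\{j\in R\setminus M:\ |I_j'|\ge1/2,\ X_j\in I_j'\}.$$

Let $T$ be the total length removed, and let $Q'$ count the $j\in R\setminus M$ with $X_j\notin I_j'$. Then $\Delta'\le\Delta+|M|+2T+Q'$. By (4),
$$\mathbb ET\le Cq\log n\,(K+m/\beta).$$
Under $\mu$, given $(M,X_M)$, the count $Q'$ is a sum of independent indicators with total mean at most $2T$. So $\mathbb E_\mu e^{Q'-4T}\le1$, and (3) gives $\mathbb EQ'\le K+4\,\mathbb ET$. This proves claim 1.

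**Step 4: a finite message.** Let $z^0$ be the center of $I'=\prod_{j\in R'}I_j'$. By (5), for $z\in I'$ the vector $U'(z)-U'(z^0)$ lies in the span of $B$. Its coordinate vector $\chi(z)$ has entries in $[-qn,qn]$, and each entry is $q$-Lipschitz in each $z_j$.

Take a uniformly shifted grid of side $\tau=\theta n^{-c'}$, with the constant $c'$ fixed in Step 5. Let $A'$ be the set of $z\in I'$ for which $\chi(z)$ lies in the same grid cube as $\chi(X_{R'})$. Let $A'^\circ\subset A'$ be the part where $\chi(z)$ has distance at least $\tau/(2mn^2)$ from the boundary of that cube.

The new state is adapted and $\tau/(2mn^2q)$-thick. Because the shift is random,
$$\mathbb P(X_{R'}\notin A'^\circ)\le n^{-2}. \tag{6}$$

Let $Z$ consist of $M$, $B$, $R'$, the values $X_{R\setminus(M\cup R')}$, the shift and the cube. Under $\mu$, given all of $Z$ except the cube, $X_{R'}$ has law $\mu'$. Thus $\mathbb E_\mu e^{K'}$ is at most the number of possible cubes, which is at most $(2qn/\tau+2)^m$. Claim 2 follows from (3).

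Under $\mu$ and given $Z$, the variables $X_M$ and $X_{R'}$ are independent, and uniform on $\{F=B\}$ and $A'$ respectively. Conditioning further on $(U,U')$ amounts to conditioning on one function of each, which preserves independence. The event $\{X\in A\}$ is determined by $U$. This proves claim 3.

**Step 5: the pool hides the remaining digits.** Write $A=\{U\in\mathcal A\}$, and fix $Z$. For $z\in A'$, let $\sigma_z$ be the image under $U$ of $\mu_M$ restricted to
$$\{x_M:F(x_M)=B,\ x\in A\}.$$
Here $x_{R'}=z$, and the remaining coordinates are those recorded in $Z$. Define $\sigma_z^\circ$ in the same way from $E_z=\{x_M:F(x_M)=B,\ x\in A^\circ\}$.

Under $\nu$, the joint law of $(Z,X_{R'},U)$ is
$$\frac{e^K}{\mu_M(F=B)}\;\mathbb P_\mu(dZ)\,\nu'(dz)\,\sigma_z(du). \tag{7}$$
Replacing $\sigma_z$ by $\bar\sigma=\int\sigma_{z'}\,\nu'(dz')$ preserves the law of $(Z,U)$, and makes the conditional law of $X_{R'}$ equal to $\nu'$. So the expected distance in claim 4 is the mass of (7) with $(\sigma_z-\bar\sigma)_+$ in place of $\sigma_z$.

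For $z,z'\in A'$, the vector $w=U'(z')-U'(z)$ satisfies $\|w\|_B\le\tau$. The translate of $\sigma_z^\circ$ by $w$, restricted to $\mathcal A$, is dominated by $\sigma_{z'}$. Also, $\sigma_z^\circ$ is carried by $\mathcal A$. Hence the mass of $(\sigma_z^\circ-\sigma_{z'})_+$ is at most the norm of the difference between $\sigma_z^\circ$ and its translate.

Every point of $E_z$ covers every vector of $B$. By Step 2 and (Z), $E_z$ meets each line in $n^{O(1)}$ intervals. Applying Lemma A.2 to each vector of $B$ gives
$$(\sigma_z-\sigma_{z'})_+(\mathbb R^m)\le(\sigma_z-\sigma_z^\circ)(\mathbb R^m)+\tau n^{O(1)}\sum_{k\in M}\mu_M(\mathrm{cyl}_kE_z).$$
By convexity, the same bound holds with $\bar\sigma$ in place of $\sigma_{z'}$.

Now integrate as in (7). The first term contributes $\gamma$. The second contributes at most
$$\tau n^{O(1)}e^K\,\mathbb E_M\sum_{k\in M}\sum_B\mu\big(\mathrm{cyl}_k(A^\circ\cap\{F=B\})\big).$$
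Since $F$ takes $n^{O(1)}$ values on each line, the sum over $B$ is at most $n^{O(1)}\mu(\mathrm{cyl}_kA^\circ)$. Thickness gives $\mu(\mathrm{cyl}_kA^\circ)\le e^{-K}/\theta$. The second term is thus at most $\tau n^{O(1)}/\theta$, with an exponent independent of $c'$. Choose $c'$ to make this at most $n^{-2}$.

This proves the first half of claim 4. The second half follows from the first and (6). ∎

We now iterate the lemma, in the manner of round elimination (Miltersen et al., 1998).

**The enlarged transcript.** Start with $R_0=[n]$, $M_0=\emptyset$ and $A_0^\circ=A_0=[0,1]^n$. In round $\ell$, let $\Phi_j$ be the concatenation of $\Phi_{1j},\dots,\Phi_{\ell j}$, padded with zeros. This is a curve. The vector
$$U_\ell=\sum_{j\in R_{\ell-1}}\Phi_j(X_j)$$
determines the vector $U'_{\ell-1}$ of the previous round, so the current state is still adapted.

Run the construction of Lemma A.3. Form the history $\mathcal H_\ell$ by appending $Z_\ell$, $U_\ell$ and the *previous* pool $X_{M_{\ell-1}}$ to $\mathcal H_{\ell-1}$. Then $\mathcal H_\ell$ contains every coordinate outside $R_\ell\cup M_\ell$. It therefore determines $Y_1,\dots,Y_\ell$ and the curves of the next round.

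**Ideal laws.** We construct laws $\tilde{\mathbb P}_\ell$ of $(\mathcal H_\ell,X)$ within total variation $\ell^2n^{-2}$ of the true law. They will satisfy $\tilde{\mathbb E}\gamma_\ell\le2\ell n^{-2}$ and, given $\mathcal H_\ell$:

- (a) $X_{R_\ell}$ has law $\nu_\ell$;
- (b) $X_{M_\ell}$ depends on $X_{R_\ell}$ only through $U_\ell'$.

For $\ell=0$, take the true law. Now run round $\ell+1$ from $\tilde{\mathbb P}_\ell$. This applies the same Markov kernel as in the true process, so it does not increase the distance. By (a), Lemma A.3 applies. By (b), once $U_{\ell+1}$ is known, revealing the old pool does not alter the conditional law of $(X_{R_\ell},Z_{\ell+1})$.

Next, replace the conditional law of $X_{R_{\ell+1}}$ by $\nu_{\ell+1}$. Keep the law of the history, and keep the conditional law of the new pool given the history and $U'_{\ell+1}$. By claims 3 and 4, this costs at most $(2\ell+1)n^{-2}$ in total variation. The result is $\tilde{\mathbb P}_{\ell+1}$, and claim 4 gives the required bound on $\gamma_{\ell+1}$.

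**Conclusion.** The state after $\ell$ rounds is $n^{-C\ell}$-thick. Claim 2 gives $\tilde{\mathbb E}K_\ell\le CmL^2\log n$ for all $\ell\le L$. With $\beta=\sqrt{\alpha_0}/L$, claim 1 gives
$$\tilde{\mathbb E}\Delta_L\le L\beta n+CLq\log n\,\big(mL^2\log n+m/\beta\big)\le Cn\sqrt{\alpha_0}.$$

Marton's inequality (Marton, 1996) states that $\mathrm{Ham}(\nu,\mu)\le\sqrt{n\,\mathrm{KL}(\nu\|\mu)/2}$ whenever $\mu$ is a product of at most $n$ laws. Here $\mathrm{KL}(\nu_L\|\mu_L)=K_L$. Passing from $\mu_L$ to the uniform law on the whole cube changes at most $\Delta_L$ further coordinates on average. Thus, under $\tilde{\mathbb P}_L$, the expected distance from $\mathrm{Law}(X\mid\mathcal H_L)$ to the uniform law is at most
$$\tilde{\mathbb E}\big[\Delta_L+\sqrt{nK_L/2}\big]\le Cn\sqrt{\alpha_0}.$$

If two joint laws are within $\varepsilon$ in total variation, their conditional laws are within $2\varepsilon$ on average. Returning to the true law therefore adds at most $3n\cdot L^2n^{-2}\le3$. Finally, $Y$ is a function of $\mathcal H_L$, and $\mathrm{Ham}$ is convex in its first argument. ∎

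### A.4 Proof of Theorem 4.4 and Corollary 4.5

We bound the conditional variance of an inner product, in the spirit of the lower bound for Gap-Hamming-Distance (Chakrabarti & Regev, 2012).

**Reduction to uniform inputs.** One coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on an interval. So we can write $X_j=\varrho_j\xi_j$ for $j\le2s$, with all factors independent, $\xi_j$ uniform on $[-\sqrt3,\sqrt3]$, and $3\varrho_j^2\sim\chi_3^2$. Then $\mathbb E\varrho_j^2=1$ and $\mathbb E\varrho_j^4=5/3$. With $u$ and $v$ the two halves of $\xi$,
$$f_d=u^TSv,\qquad S=s^{-1/2}\,\mathrm{diag}(\varrho_j\varrho_{s+j}).$$

Condition on $\varrho$, and reveal every sum in (1) for node $d$ separately over the two halves. Definition 4.1 is invariant under affine changes of each input. We therefore obtain an $(L,2(W+h),h)$-protocol on $\xi$, whose transcript $Y$ determines $g_d$.

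Given the past, each answer depends on only one half. By induction on the rounds, $u$ and $v$ are independent given $(\varrho,Y)$. Put $\delta=\mathrm{Ham}\big(\mathrm{Law}(\xi\mid\varrho,Y),\mathrm{Law}(\xi)\big)$. Since $h\le W$, Theorem 4.2 gives $\mathbb E\delta\le Cs\sqrt\alpha$.

**Conditional covariances.** Let $\Sigma_u,\Sigma_v$ be the covariances given $(\varrho,Y)$. Let $P_u,P_v$ be the positive parts of $I-\Sigma_u$ and $I-\Sigma_v$.

Couple the conditional law of $u$ with a vector $u'$ of the prior law so that $\mathbb E\|u-u'\|_2^2\le12\delta$. Let $a_i$ be orthonormal eigenvectors of $\Sigma_u$, with eigenvalues $\lambda_i$. The variables $\langle a_i,u\rangle$ and $\langle a_i,u'\rangle$ have standard deviations $\sqrt{\lambda_i}$ and $1$. Hence $(1-\sqrt{\lambda_i})^2\le\mathbb E\langle a_i,u-u'\rangle^2$, and
$$\|P_u\|_F^2\le4\sum_i\big(1-\sqrt{\lambda_i}\big)^2\le48\,\delta.$$
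The same bound holds for $P_v$.

**Conditional variance.** We have $\Sigma_u\succeq I-P_u\succeq0$, and likewise for $v$. By conditional independence,
$$
\begin{aligned}
\mathrm{Var}(f_d\mid\varrho,Y)&\ge\mathrm{tr}(\Sigma_uS\Sigma_vS)\ge\mathrm{tr}\big((I-P_u)S(I-P_v)S\big)\\
&\ge\mathrm{tr}\,S^2-(\|P_u\|_F+\|P_v\|_F)\,\|S^2\|_F .
\end{aligned}
$$
Now $\mathbb E\,\mathrm{tr}\,S^2=1$ and $\mathbb E\|S^2\|_F^2=25/(9s)$. Since $g_d$ is a function of $(\varrho,Y)$, the Cauchy–Schwarz inequality gives
$$\mathrm{Var}(f_d-g_d)\ge\mathbb E\,\mathrm{Var}(f_d\mid\varrho,Y)\ge1-C\sqrt{\mathbb E\delta/s}\ge1-C\alpha^{1/4}.$$
This proves Theorem 4.4.

For the corollary, the true counterfactual is $X_d-f_d(X)+f_d(x')$. The prediction error is thus the difference of two independent copies of $f_d(X)-g_d(X)$. Its mean square is $2\,\mathrm{Var}(f_d-g_d)$, which equals $2$ when $g_d=0$. ∎
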